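# Clipping to a Box: A Short Analysis of the Primal Algorithm for Convex Markov Random Fields

Claude

*Autonomous unpublished manuscript*

Kolmogorov showed that a convex MRF function with $K$ labels, and more generally an $L^\natural$-convex function, is minimized by at most $2K$ optimal binary moves. Upward and downward moves may come in any order, and ties may be broken arbitrarily.

We give a short proof of his theorem in full. It rests on one observation: if $y$ minimizes the energy over a box, then any point within distance $k$ of the box can be clipped to within distance $k$ of $y$ without raising its energy. This is a single application of the definition of $L^\natural$-convexity, and the theorem follows from it in three displayed lines.

## 1 Introduction

A *convex MRF function* on a graph $(\mathcal V,\mathcal E)$ with $n$ nodes is an energy

$$E(x)=\sum_{u\in\mathcal V}D_u(x_u)+\sum_{(u,v)\in\mathcal E}V_{uv}(x_v-x_u) \tag{1}$$

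in which all terms are convex and each label $x_u$ ranges over an interval of at most $K$ integers. Such energies are used for image restoration, phase unwrapping and image stitching. They are special cases of $L^\natural$-convex functions [7].

**Algorithms** A natural way to minimize $E$ is to raise or lower the best possible set of labels by one, and to repeat. For (1), each move costs one minimum cut. Methods of this kind are due to Murota [7, 8] and to Bioucas-Dias and Valadão [2]. Kolmogorov [4, Theorem 1] proved the tight bound of $2K$ steps; see also the journal version with Shioura [5]. Murota and Shioura [9] found the exact number of steps for the variant that always takes the better direction, and later extended that result to quasi $L^\natural$-convex functions [10]. Shioura [11] surveys the subject.

The proof in [4] combines a strict descent lemma, two comparisons between extremal minimizers before and after a move, and two arguments by contradiction. The proofs in [10] choose an extremal nearest minimizer, show by contradiction that the move includes all coordinates farthest from it, and then adjust the minimizer by cases.

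**Our contributions** We prove every part of Kolmogorov's theorem from one clipping lemma, using only the inequality that defines $L^\natural$-convexity. The argument is direct. It needs no descent lemma, no lattice of minimizers and no inspection of individual coordinates. The monotonicity statements come out for moves of any length, rather than only for unit moves.

The lemma also identifies every iterate: after $a$ downward and $b$ upward steps from $x^\circ$, the current point minimizes $E$ between $x^\circ-a$ and $x^\circ+b$. It gives the exact count of [9] in a paragraph. For completeness, we also derive the $2K$ bound for the primal-dual algorithm of [4].

**Other related work** The closest argument is the proof of Lemma 2.4 in [10], which corresponds to part 1(b) below. In that situation our two clippings are the two exchanges used there. Writing them as clippings removes the extremal choice and the cases, and stating them for arbitrary boxes makes them cover the rest of the theorem.

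With zero shift, our lemma is the standard submodularity argument of Topkis [13], which also appears as property (P1) in [4]. With a positive shift, it is a relative of the bounded sensitivity of parametric minimizers used by Zipkin [14]. Optimality of iterates over growing $\ell_\infty$-balls is known for descent with larger, symmetric neighborhoods [6, 12], and Theorem 3 is an analogue for one-sided moves. Hirai [3] proves related bounds on graph structures.

**Outline** Sections 2.1 and 2.2 contain the whole proof of the main theorem. Section 2.3 gives two further uses of the lemma, and section 3 treats the primal-dual algorithm.

## 2 Primal algorithm

We use the following conventions.

- The energy is a function $E:\mathbb Z^n\to\mathbb R\cup\{+\infty\}$. Its domain $\mathcal X=\{x\mid E(x)<+\infty\}$ is nonempty, and on $\mathcal X$ each coordinate stays in an interval of at most $K$ integers. In (1), we put $D_u=+\infty$ outside the range of $x_u$.
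- The symbols $\vee$ and $\wedge$ denote componentwise maximum and minimum. For an integer $k$, the vector $x+k$ is obtained by adding $k$ to every coordinate of $x$.
- A *box* is a set $[l,h]=\{z\in\mathbb Z^n\mid l\le z\le h\}$, where $l=-\infty$ and $h=+\infty$ are allowed. We write $OPT[l,h]$ for the set of minimizers of $E$ over $\mathcal X\cap[l,h]$.

> **Input:** $x=x^\circ\in\mathcal X$. Directions UP and DOWN are both open.
>
> While some direction is open, pick any open direction and perform a step:
>
> 1. Choose any $y\in OPT[x,x+1]$ for UP, or any $y\in OPT[x-1,x]$ for DOWN.
> 2. If $E(y)=E(x)$, close this direction permanently.
> 3. Set $x:=y$.

Figure 1: **The primal algorithm of [4].**

### 2.1 $L^\natural$-convex functions

We assume that $E$ is *$L^\natural$-convex*, meaning that for all $y,z\in\mathbb Z^n$ and all integers $k\ge0$,

$$E\big(y\vee(z-k)\big)+E\big(z\wedge(y+k)\big)\le E(y)+E(z). \tag{2}$$

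The Appendix checks this well-known property for (1). If $E$ satisfies (2), then so does $x\mapsto E(-x)$. This *reflection* exchanges UP with DOWN and $\vee$ with $\wedge$.

For $x\in\mathcal X$, let $x^+\in OPT[x,+\infty]$ and $x^-\in OPT[-\infty,x]$ be points of these sets nearest to $x$ in the $\ell_\infty$-norm. Put

$$\rho^+(x)=\|x^+-x\|_\infty,\qquad \rho^-(x)=\|x-x^-\|_\infty .$$

Both numbers are at most $K-1$. In [4], $x^+$ is the least element of the first set and $x^-$ is the greatest element of the second. Those are nearest points, so our $\rho^\pm$ are the same as there.

### 2.2 Complexity of the primal algorithm

The following is Theorem 1 of [4], except that parts 1(a) and 2(a) no longer assume $\|y-x\|_\infty\le1$.

**Theorem 1.** *Let $x\in\mathcal X$.*

*1. Let $y\ge x$.*

- *(a) If $y\in OPT[x,y]$, then $\rho^+(y)\le\rho^+(x)$ and $\rho^-(y)\le\rho^-(x)$.*
- *(b) If $y\in OPT[x,x+1]$ and $\rho^+(x)>0$, then $\rho^+(y)<\rho^+(x)$.*

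*2. Let $y\le x$.*

- *(a) If $y\in OPT[y,x]$, then $\rho^+(y)\le\rho^+(x)$ and $\rho^-(y)\le\rho^-(x)$.*
- *(b) If $y\in OPT[x-1,x]$ and $\rho^-(x)>0$, then $\rho^-(y)<\rho^-(x)$.*

*3. If $\rho^+(x)=\rho^-(x)=0$, then $x$ minimizes $E$.*

The bound on the number of steps follows as in [4]. By 1(a) and 2(a), no step increases $\rho^+$ or $\rho^-$. Consider an UP step from $x$. If $\rho^+(x)=0$, the energy cannot drop, so UP closes. If $\rho^+(x)>0$, then 1(b) shows both that $\rho^+$ drops and that $x\notin OPT[x,x+1]$, so UP stays open. The same holds for DOWN. The algorithm therefore stops after at most

$$\rho^+(x^\circ)+\rho^-(x^\circ)+2\le 2K$$

steps, with $\rho^+=\rho^-=0$. By part 3 its output is optimal. The bound is attained by $E(x)=x_1-x_2$ on $\{0,\dots,K-1\}^2$ with $x^\circ=(K-1,0)$.

Our only tool is the following lemma.

**Lemma 2 (clipping).** *Let $y\in OPT[l,h]$, let $z\in\mathbb Z^n$, and let the shift $k$ be a nonnegative integer.*

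- *(a) If $z\le h+k$, then $E(z\wedge(y+k))\le E(z)$.*
- *(b) If $z\ge l-k$, then $E(z\vee(y-k))\le E(z)$.*

*Proof.* In (a), the point $y\vee(z-k)$ lies in $[l,h]$, so its energy is at least the finite number $E(y)$, and (2) gives the claim. Part (b) is the reflection of (a). □

We now prove Theorem 1. Part 2 is the reflection of part 1, so three claims remain.

**Parts 1(a) and 1(b): the bounds on $\rho^+$** Put $(h,k)=(y,\rho^+(x))$ for (a), and $(h,k)=(x+1,\rho^+(x)-1)$ for (b). Either way $y\in OPT[x,h]$ and $x\le x^+\le h+k$, and we must show that $\rho^+(y)\le k$. Clip $x^+$ to the box $[y,y+k]$:

$$E(x^+)\ \ge\ E\big(x^+\wedge(y+k)\big)\ \ge\ E\big((x^+\wedge(y+k))\vee y\big).$$

The first inequality is Lemma 2(a). The second is Lemma 2(b) with shift $0$, which applies because $x^+\wedge(y+k)\ge x$. Since $E(x^+)$ is a lower bound for $E$ on $[y,+\infty]\subseteq[x,+\infty]$, the last point belongs to $OPT[y,+\infty]$. It lies in $[y,y+k]$, so $\rho^+(y)\le k$.

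**Part 1(a): the bound on $\rho^-$** Put $k=\rho^-(x)$ and clip $y^-$ twice from below:

$$E(y^-)\ \ge\ E(y^-\vee x^-)\ \ge\ E\big(y^-\vee x^-\vee(y-k)\big).$$

The first inequality is Lemma 2(b) for $x^-\in OPT[-\infty,x]$, with shift $0$. The second is Lemma 2(b) for $y\in OPT[x,y]$, which applies because $y^-\vee x^-\ge x-k$. The last point lies in $[y-k,y]$ and is no worse than $y^-$, so $\rho^-(y)\le k$.

**Part 3** Here $x$ belongs to both $OPT[-\infty,x]$ and $OPT[x,+\infty]$. For every $z$,

$$E(z)\ \ge\ E(z\vee x)\ \ge\ E(x),$$

by Lemma 2(b) for the first box and by optimality in the second. This completes the proof of Theorem 1. □

### 2.3 Further consequences of the lemma

The next theorem shows that the energy of an iterate depends only on the number of steps made in each direction. The order of the steps and the breaking of ties do not affect it.

**Theorem 3.** *After $a$ DOWN steps and $b$ UP steps, the current point lies in $OPT[x^\circ-a,\,x^\circ+b]$.*

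*Proof.* By induction and reflection, it suffices to show that

$$x\in OPT[l,h],\quad y\in OPT[x,x+1]\quad\Longrightarrow\quad y\in OPT[l,h+1]. \tag{3}$$

Clearly $y\in[l,h+1]$. For any $z$ in this box, Lemma 2 gives

$$E(z)\ge E\big(z\wedge(x+1)\big)\ge E\big((z\wedge(x+1))\vee x\big).$$

The last point lies in $[x,x+1]$, so its energy is at least $E(y)$. □

This explains the $2K$ bound without reference to $\rho^\pm$. After $K-1$ UP steps, $h$ lies above all of $\mathcal X$, so one more UP step must close the direction. When UP closes we have $x\in OPT[x,x+1]$, and iterating (3) with $y=x$ gives $x\in OPT[l,+\infty]$. The output of that step has the same energy, so we may take $h=+\infty$ from then on. Likewise $l=-\infty$ once DOWN closes, and the final point is optimal.

We can also recover the exact count for steepest descent. Let $\mu(x)$ be the least value of $a+b$, over integers $a,b\ge0$, for which $[x-a,x+b]$ contains a global minimizer.

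**Theorem 4 (Murota and Shioura [9]).** *If $x\in\mathcal X$, $\mu(x)>0$, and $y$ minimizes $E$ over $[x-1,x]\cup[x,x+1]$, then $\mu(y)=\mu(x)-1$.*

*Proof.* By reflection, assume $y\in[x,x+1]$. Then $\mu(x)\le\mu(y)+1$ by definition. Take a global minimizer $z\in[x-a,x+b]$ with $a+b=\mu(x)$.

As in [10], we first arrange that $b\ge1$. If $b=0$, then $a\ge1$, and $z\vee(y-1)\in[x-1,x]$ has energy at least $E(y)$. By (2), the point $y\wedge(z+1)\in[x-(a-1),x+1]$ is then a global minimizer, and we use it in place of $z$.

Now apply Lemma 2 to $y\in OPT[x,x+1]$. It shows that clipping $z$ to $[y-a,\,y+b-1]$ gives a global minimizer. Hence $\mu(y)\le a+b-1$. □

## 3 Primal-dual algorithm

For energies of the form (1), the second algorithm of [4] carries a flow from one step to the next. Its $2K$ bound is deduced there from Theorem 1. Here we obtain it by following a single node, in the manner of the classical analysis of the primal-dual method for minimum cost flow [1, Chapter 9].

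### 3.1 Flow and optimality

A *flow* consists of numbers $f_{uv}=-f_{vu}$ on the edges. Put $f_u=\sum_v f_{uv}$. The convex terms

$$D^f_u(p)=D_u(p)+f_up,\qquad V^f_{uv}(p)=V_{uv}(p)+f_{uv}p$$

define the same energy as (1). Whenever the algorithm computes a flow, it replaces the current terms by these. It maintains the condition

$$x_v-x_u\ \text{ minimizes }\ V_{uv}\quad\text{for every edge }(u,v). \tag{4}$$

Initially this is achieved by taking $-f_{uv}$ to be a subgradient of $V_{uv}$ at $x_v-x_u$. For the current terms and labels, define

$$\mathcal V^\pm=\{u\mid D_u(x_u\pm1)<D_u(x_u)\}.$$

If (4) holds and both sets are empty, then $x$ minimizes every term separately. Thus $x$ is optimal, and the accumulated flow certifies this.

### 3.2 Algorithm

Let $w=x$ in an UP step and $w=x-1$ in a DOWN step. Put $g_u=D_u(w_u+1)-D_u(w_u)$, and build a network on $\mathcal V\cup\{s,t\}$ as follows.

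- A node with $g_u<0$ gets an arc $s\to u$ of capacity $-g_u$. Any other node gets an arc $u\to t$ of capacity $g_u$.
- An edge with $\delta=x_v-x_u$ gets an arc $u\to v$ of capacity $V_{uv}(\delta-1)-V_{uv}(\delta)$ and an arc $v\to u$ of capacity $V_{uv}(\delta+1)-V_{uv}(\delta)$.

The step computes a maximum flow and a minimum cut $(S,T)$, and updates the terms using the net edge flows $f_{uv}$. It moves to $y$, where $y_u=w_u+1$ on $S$ and $y_u=w_u$ on $T$. Capacities may be infinite, but the cut representing $x$ is finite, so the flow is finite and $y\in\mathcal X$. An UP step closes its direction if it leaves $\mathcal V^+$ empty. A DOWN step does so if it leaves $\mathcal V^-$ empty.

Optional *Dijkstra moves* may be inserted between steps. We need only that they keep the terms, preserve (4), and move each label along an interval on which $D_u$ does not increase in the direction of travel.

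### 3.3 Analysis of the algorithm

**Theorem 5.** *Condition (4) is preserved, and no node ever enters $\mathcal V^+$ or $\mathcal V^-$. As long as a node stays in $\mathcal V^+$, its label never falls, and it rises in every UP step. The reflected statement holds for $\mathcal V^-$.*

A label cannot rise $K$ times without falling, so $\mathcal V^+$ is empty for good after at most $K$ UP steps. The same holds for $\mathcal V^-$ and DOWN steps. The algorithm therefore stops within $2K$ steps at a certified optimum.

*Proof.* The differences $V^f_{uv}(\delta\mp1)-V^f_{uv}(\delta)$ are the residual capacities of $u\to v$ and $v\to u$. They are nonnegative, and they vanish on arcs from $S$ to $T$. Hence $y_v-y_u$ minimizes $V^f_{uv}$, which is (4).

Similarly, $g_u+f_u$ is either minus the residual capacity of $s\to u$ or the residual capacity of $u\to t$. Suppose that $u\in\mathcal V^+$ after the step. Since $w_u\le y_u$, convexity gives $g_u+f_u<0$, so $u$ has an unsaturated arc from $s$. Therefore $f_u\ge0$ and $u\in S$. This means that $y_u=x_u+1$ in an UP step and $y_u=x_u$ in a DOWN step. Moreover,

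$$D_u(x_u+1)-D_u(x_u)\le D_u(y_u+1)-D_u(y_u)+f_u<0,$$

so $u$ was already in $\mathcal V^+$.

A Dijkstra move that lowers $x_u$ to $y_u$ ends with $D_u(y_u)\le D_u(y_u+1)$. So a node that is in $\mathcal V^+$ after such a move was not lowered, and by convexity it was in $\mathcal V^+$ before. The statements for $\mathcal V^-$ follow by reflection, which reverses all arcs and exchanges $s$ with $t$. □

## Appendix: convex MRF functions satisfy (2)

If $g:\mathbb Z\to\mathbb R\cup\{+\infty\}$ is convex and the integer $\tau$ lies between $0$ and $q-p$, then

$$g(p+\tau)+g(q-\tau)\le g(p)+g(q). \tag{5}$$

Put $d=z-y$ and $e_u=\max\{d_u-k,0\}$. The two points on the left of (2) are $y+e$ and $z-e$. The map $p\mapsto\max\{p-k,0\}$ is nondecreasing, is 1-Lipschitz, and fixes $0$. Hence $e_u$ lies between $0$ and $d_u$, and $e_v-e_u$ lies between $0$ and $d_v-d_u$. Applying (5) to each term of (1) and summing gives (2).

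## References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

[2] J. Bioucas-Dias and G. Valadão. Phase unwrapping via graph cuts. In *IbPRIA*, 2005.

[3] H. Hirai. L-convexity on graph structures. arXiv:1610.02469, 2016.

[4] V. Kolmogorov. Primal-dual algorithm for convex Markov random fields. Technical Report MSR-TR-2005-117, Microsoft Research, 2005.

[5] V. Kolmogorov and A. Shioura. New algorithms for convex cost tension problem with application to computer vision. *Discrete Optimization*, 6(4):378–393, 2009.

[6] S. Moriguchi, K. Murota, A. Tamura, and F. Tardella. Discrete midpoint convexity. arXiv:1708.04579, 2017.

[7] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[8] K. Murota. On steepest descent algorithms for discrete convex functions. *SIAM J. Optimization*, 14(3):699–707, 2003.

[9] K. Murota and A. Shioura. Exact bounds for steepest descent algorithms of L-convex function minimization. *Operations Research Letters*, 42:361–366, 2014.

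[10] K. Murota and A. Shioura. Note on steepest descent algorithm for quasi $L^\natural$-convex function minimization. arXiv:2307.11491, 2023.

[11] A. Shioura. Algorithms for L-convex function minimization: connection between discrete convex analysis and other research fields. Working Paper 2016-5, Tokyo Institute of Technology, 2016.

[12] A. Tamura and K. Tsurumi. Directed discrete midpoint convexity. arXiv:2001.11676, 2020.

[13] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26:305–321, 1978.

[14] P. Zipkin. On the structure of lost-sales inventory models. *Operations Research*, 56:937–944, 2008.
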